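# Symmetries of Distributional Determinantal Point Processes and of the Sliced Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which transformations of distribution-valued data are invisible to the distributional determinantal point process (dDPP) and to the clustering model built on it. The question leads to the isometries of the sliced 2-Wasserstein (SW) space, which we classify in every dimension and for every slicing measure. An isometry moves the means rigidly and applies one linear map to all centered distributions. It can also skew the distributions nonlinearly, but only along a slicing direction that is linearly independent of all the others. For the Monte Carlo kernel with $V$ fixed projections in dimension $d\ge2$, such skews therefore exist exactly when $V\le d$. For distributions supported in a ball, only orthogonal maps remain. As a consequence, a dDPP with a fully supported base measure on that space determines its dimension, bandwidth, slicing directions and base measure up to one orthogonal map, even after an unknown measurable relabeling of its atoms.

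## 1 Introduction

We classify the symmetries of the distributional determinantal point process (dDPP) of Nguyen, Ni, Juarez-Colunga and Müller (2026). The dDPP is an L-ensemble whose atoms are probability distributions and whose kernel is a Gaussian function of sliced Wasserstein (SW) distance (Bonneel et al., 2015; Kolouri et al., 2016). The main step is to find all isometries of the SW space, for an arbitrary choice of slicing directions.

The symmetries of a prior tell us what it ignores. For determinantal processes on Euclidean space they are built into the model (Lavancier et al., 2015). For the dDPP they are less evident. In the mixture model of Nguyen et al. (2026), both the prior and the generalized likelihood depend on distributions only through SW distances. A distance-preserving map, applied to the data and to the candidate atoms, thus leaves the posterior of the partition unchanged. Nothing obviously forces such a map to respect the shapes of the distributions. Moreover, the model is implemented with a fixed finite set of projections, and every such set defines its own geometry.

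The closest earlier work concerns the unsliced distance. Kloeckner (2010) found the isometries of $(\mathcal P_2(\mathbb R^d),W_2)$. For $d\ge2$ they are generated by rigid motions and orthogonal maps about the mean, while for $d=1$ there is also an exotic flow that changes shapes. Gehér, Titkos and Virosztek (2020, 2022) treated the interval, other exponents and Hilbert spaces. We borrow from their first paper the device of extending an isometry to an operator on quantile functions. Two recent preprints (arXiv:2612.25660 and arXiv:2612.35447) classify the isometries of $W_p$, $p>1$, over geodesic Polish spaces. They rely on the fact that a finitely supported distribution is determined by its distances to two-point distributions.

These methods do not transfer to SW distance. The SW space is not a length space (Park and Slepčev, 2023), and we show that distances to two-point distributions cannot even tell a regular simplex from its negative. We know of no earlier classification of SW isometries for $d\ge2$, even with uniform slicing. Our argument follows a two-point distribution as the weight of one atom tends to zero. In the limit, an isometry induces a linear map on a cone of support functions, and the extreme rays of this cone determine the isometry. The case $d=1$ recovers Kloeckner's theorem for the line.

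Section 2 defines the distance, kernel and process for a general slicing measure. Section 3 states the classification, and Section 4 derives its consequences for the dDPP. Section 5 works out uniform and Monte Carlo slicing, and Section 6 concludes. Proofs are collected in the Supplementary Materials.

Throughout, $f\sharp\mu$ is a push-forward and $P_v(x)=v^\top x$. For $\mu\in\mathcal P_2(\mathbb R^d)$, we write $m_\mu$ for the mean and $\bar\mu$ for the centered translate. The closed unit ball is $\mathbb B^d$. An *isometry* is a surjective distance-preserving map.

## 2 Slicing Measures, Distance and Kernel

A *slicing measure* is a finite Borel measure $\sigma$ on $\mathbb S^{d-1}$ that is invariant under $v\mapsto-v$ and whose support $S$ spans $\mathbb R^d$. It defines

$$
\mathrm{SW}_\sigma^2(\mu,\nu)=\int W_2^2(P_v\sharp\mu,P_v\sharp\nu)\,d\sigma(v),\qquad L_\sigma(\mu,\nu)=\exp\{-\mathrm{SW}_\sigma^2(\mu,\nu)\}.
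$$

The total mass of $\sigma$ is the bandwidth $\gamma$. Neither requirement on $\sigma$ loses generality. Symmetrizing does not change the distance, and if $S$ spans a proper subspace we project all distributions onto it.

We identify distributions whose projections agree for every $v\in S$, which makes $\mathrm{SW}_\sigma$ a metric. When $S=\mathbb S^{d-1}$, no two distinct distributions are identified. The map

$$
\Psi[\mu](v,s)=F^{-1}_{P_v\sharp\mu}(s)
$$

embeds this metric space isometrically in $\mathbb L_2(\sigma\otimes ds)$, so $L_\sigma$ is positive definite (Kolouri et al., 2016; Meunier et al., 2022). With $|x|_\sigma^2=\int(v^\top x)^2d\sigma(v)$, we have

$$
\mathrm{SW}_\sigma^2(\mu,\nu)=|m_\mu-m_\nu|_\sigma^2+\mathrm{SW}_\sigma^2(\bar\mu,\bar\nu).\tag{1}
$$

Let $\Theta\subset\mathcal P_2(\mathbb R^d)$ be closed and let $P_0$ be a finite Borel measure on $\Theta$. The process $\mathrm{dDPP}(\Theta,P_0,\sigma)$ has Jánossy densities proportional to $\det(L_\sigma(\nu_i,\nu_j))_{i,j=1}^k$ with respect to $P_0^{\otimes k}$. Hadamard's inequality bounds the normalizing constant by $e^{P_0(\Theta)}$, so $\Theta$ need not be compact.

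## 3 Symmetries of the Sliced Wasserstein Kernel

We compare two slicing measures, $\sigma$ in dimension $d$ and $\sigma'$ in dimension $d'$. Primes mark the objects that belong to $\sigma'$.

### 3.1 Linear Maps and Skews

By (1), means and centered parts can be transformed separately. There are two ways to transform the centered parts.

**Definition 1 (Admissible matrix).** Let $d=d'$. An invertible matrix $A$ is *admissible* if

$$
\int f(A^\top v)\,d\sigma'(v)=\int f(v)\,d\sigma(v)
$$

for every continuous $f:\mathbb R^d\to\mathbb R$ that satisfies $f(ru)=r^2f(u)$ for all $r\in\mathbb R$.

Taking $f(u)=W_2^2(P_u\sharp\mu,P_u\sharp\nu)$ shows that $\mu\mapsto A\sharp\mu$ is then an isometry from $\mathrm{SW}_\sigma$ to $\mathrm{SW}_{\sigma'}$.

The second construction uses Kloeckner's flow. For $a,b>0$, let $\beta_{a,b}$ be the centered distribution on $\{-b,a\}$. The quantile functions of $\beta_{a,b}$ and $\beta_{a',b'}$ have inner product $\min(ab',a'b)$. Hence, for $c>0$, the rule

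$$
K_c\,\beta_{a,b}=\beta_{a/c,\;cb}
$$

preserves inner products. The centered quantile functions form the closed convex cone generated by these two-point quantile functions. So $K_c$ extends linearly to an isometry of the centered part of $(\mathcal P_2(\mathbb R),W_2)$.

**Definition 2 (Free direction and skew).** A direction $v\in S$ is *free* if it is not in the span of $S\setminus\{v,-v\}$. A *skew* along a free direction $v$ replaces the projection $P_v\sharp\mu$ of each centered $\mu$ by $K_c(P_v\sharp\mu)$, and keeps the projections along $S\setminus\{v,-v\}$.

A distribution with these projections exists. Choose $x_0$ orthogonal to $S\setminus\{v,-v\}$ with $v^\top x_0=1$, and take the law of $X+(\xi-v^\top X)x_0$, where $X\sim\mu$ and $\xi\sim K_c(P_v\sharp\mu)$.

**Theorem 1 (Classification).** *A map $T:(\mathcal P_2(\mathbb R^d),\mathrm{SW}_\sigma)\to(\mathcal P_2(\mathbb R^{d'}),\mathrm{SW}_{\sigma'})$ is an isometry if and only if $d=d'$ and*

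$$
T\mu=\operatorname{Law}(AX+Bm_\mu+b),\qquad X\sim\mathcal K\bar\mu.\tag{2}
$$

*Here $A$ is admissible, $B$ is a matrix with $|Bx|_{\sigma'}=|x|_\sigma$ for all $x$, $b\in\mathbb R^d$, and $\mathcal K$ is a composition of skews along free directions of $\sigma$. If $\sigma$ has no free direction, $\mathcal K$ is the identity.*

Section A.3 of the Supplementary Materials contains the proof. No regularity of $\sigma$ is assumed. The theorem also shows that the abstract metric space determines $\sigma$ up to a linear change of coordinates.

### 3.2 Distributions Supported in a Ball

The main example of a compact atom space in Nguyen et al. (2026) consists of all distributions on a ball. We take the radius to be one, since radius $R$ amounts to replacing $\sigma$ by $R^2\sigma$.

**Theorem 2 (Rigidity on the ball).** *A map $T:(\mathcal P(\mathbb B^d),\mathrm{SW}_\sigma)\to(\mathcal P(\mathbb B^{d'}),\mathrm{SW}_{\sigma'})$ is an isometry if and only if $d=d'$ and $T\mu=A\sharp\mu$ for an orthogonal matrix $A$ with $A\sharp\sigma=\sigma'$.*

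The proof is in Section A.4. When $\sigma=\sigma'$, surjectivity need not be assumed, because a distance-preserving self-map of a compact metric space is onto.

### 3.3 Using Two-Point Distributions

Both theorems are proved by first finding the images of two-point distributions. The next remark explains why more work is then needed.

**Remark 1 (Two-point distributions do not separate).** Let $d\ge2$ and let $\sigma$ be uniform. Let $\mu$ be uniform on the vertices of a regular simplex centered at the origin, and let $\nu$ be its image under $x\mapsto-x$. Then $\mu\neq\nu$, yet the two are equally far from every distribution with at most two atoms.

**Proposition 1.** *A distance-preserving map of $(\mathcal P_2(\mathbb R^d),\mathrm{SW}_\sigma)$ into itself that fixes every distribution with at most two atoms is the identity.*

Both statements are proved in Section A.2. The information missing in Remark 1 is recovered by splitting one atom infinitesimally and using the monotonicity of quantile functions.

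## 4 Symmetries of the dDPP

A Borel map $T$ acts on a configuration $\Phi=\sum_i\delta_{\nu_i}$ by $T\sharp\Phi=\sum_i\delta_{T\nu_i}$. We do not require $T$ to be continuous or injective.

**Theorem 3 (Rigidity of the process).** *Let $\Phi\sim\mathrm{dDPP}(\Theta,P_0,\sigma)$ and $\Phi'\sim\mathrm{dDPP}(\Theta',P_0',\sigma')$, where $P_0$ and $P_0'$ have supports $\Theta$ and $\Theta'$. A Borel map $T:\Theta\to\Theta'$ satisfies $T\sharp\Phi\overset d=\Phi'$ if and only if $T\sharp P_0=P_0'$ and $T$ agrees $P_0$-almost everywhere with an isometry. For such a map:*

1. *If $\Theta=\mathcal P_2(\mathbb R^d)$ and $\Theta'=\mathcal P_2(\mathbb R^{d'})$, then $d=d'$ and $T$ has the form (2) almost everywhere.*
2. *If $\Theta=\mathcal P(\mathbb B^d)$ and $\Theta'=\mathcal P(\mathbb B^{d'})$, then $d=d'$, and there is an orthogonal $A$ with $\sigma'=A\sharp\sigma$ and $T\mu=A\sharp\mu$ almost everywhere.*

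The proof, in Section A.5, uses only configurations with at most two atoms. The second case applies, for example, to Dirichlet process base measures whose centering distributions have full support in the ball.

For clustering, the dDPP is placed on a finite dictionary of distributions and enters only through its kernel matrix. A dense dictionary can be read off from that matrix.

**Corollary 1.** *Fix $\sigma$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $\nu_1,\dots,\nu_Q$ and $\nu_1',\dots,\nu_Q'$ are both $\delta$-dense in $(\mathcal P(\mathbb B^d),\mathrm{SW}_\sigma)$ and that*

$$
\max_{i,j}|L_\sigma(\nu_i,\nu_j)-L_\sigma(\nu_i',\nu_j')|\le\delta.
$$

*Then $\max_i\mathrm{SW}_\sigma(\nu_i',A\sharp\nu_i)\le\varepsilon$ for some orthogonal $A$ that preserves $\sigma$.*

The proof is in Section A.6.

## 5 Examples

### 5.1 Uniform Slicing

Let $d\ge2$ and $\sigma=\sigma'=\gamma\,\mathcal U(\mathbb S^{d-1})$. No direction is free, and the admissible matrices are the orthogonal ones. The isometries of the usual SW space are therefore exactly the maps

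$$
\mu\longmapsto\operatorname{Law}\big(A(X-m_\mu)+Bm_\mu+b\big),\qquad X\sim\mu,\quad A,B\in O(d),\quad b\in\mathbb R^d.
$$

This is the group that Kloeckner (2010) found for $W_2$. In a single-cell application, one may rotate every donor's cloud of cells about its own mean, by a common rotation, without changing the posterior partition.

### 5.2 Monte Carlo Slicing

Let $v_1,\dots,v_V$ be independent and uniform on $\mathbb S^{d-1}$, and put $\sigma=\sigma'=\frac{\gamma}{2V}\sum_{l}(\delta_{v_l}+\delta_{-v_l})$.

**Corollary 2 (Threshold in the number of projections).** *Let $d\ge2$. The following hold almost surely.*

1. *If $V\le d$, every $v_l$ is free, and the isometry group of $\mathcal P_2(\mathbb R^d)$ contains a $V$-parameter group of skews.*
2. *If $V\ge d+1$, every isometry of $\mathcal P_2(\mathbb R^d)$ has the form (2) with $A=\pm I$ and no skew. The only isometries of $\mathcal P(\mathbb B^d)$ are the identity and the point reflection.*

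The proof is in Section A.7. With $V\le d$, a symmetric two-point projection can be made arbitrarily asymmetric while all pairwise distances stay the same. Taking $V=d+1$ already removes this freedom. The experiments of Nguyen et al. (2026), with $V=1000$ and $d\in\{7,17\}$, fall under the second case.

## 6 Conclusion

We determined the isometries of the SW space for every slicing measure, and with them the symmetries of fully supported dDPPs on $\mathcal P_2(\mathbb R^d)$ and $\mathcal P(\mathbb B^d)$. Nonlinear changes of shape arise only from free slicing directions.

Three questions are left open. We have not classified distance-preserving maps that are not onto. We have not described the isometries of other compact atom spaces. Finally, Corollary 1 rests on compactness and gives no rate for $\delta$ in terms of $\varepsilon$.

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

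We use three classical facts.

**(F1)** If a finite signed measure $\eta$ on $\mathbb S^{d-1}$ satisfies $\int|v^\top x|\,d\eta(v)=0$ for all $x$, then its even part is zero (Schneider, 2014, Section 3.5). Hence the functions $|v^\top x|$ span a dense subspace of the even functions in $\mathbb L_2(\sigma)$. Also, the integrals $\int|v^\top x||v^\top z|\,d\sigma$ determine every measure $|v^\top x|\sigma$, and therefore determine $\sigma$.

**(F2)** Let $f,g$ be nondecreasing on $(0,1)$ with mean zero. Suppose both are square integrable, or one is bounded and the other integrable. Then

$$
\int fg\ge\tfrac14\|f\|_1\|g\|_1 .
$$

Indeed, $h(u)=\int_u^1f$ is concave, vanishes at both ends and has maximum $\|f\|_1/2$. Thus $h(u)\ge\frac12\|f\|_1\min(u,1-u)$. Now use $\int fg=\int h\,dg$ and $\int\min(u,1-u)\,dg(u)=\|g-g(\frac12)\|_1\ge\frac12\|g\|_1$.

**(F3)** A centered variable $\xi\in[-b,a]$ has variance at most $ab$, with equality only if $\xi\in\{-b,a\}$ almost surely (Bhatia and Davis, 2000). This follows from $\mathbb E(a-\xi)(\xi+b)\ge0$.

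**The ambient space.** Let $\mathcal H$ consist of the $Z\in\mathbb L_2(\sigma\otimes ds)$ with

$$
Z(-v,1-s)=-Z(v,s),\qquad\int_0^1Z(v,s)\,ds=0 .
$$

Let $\mathcal C\subset\mathcal H$ be the image under $\Psi$ of the centered distributions. We write $\Psi[X]$ for $\Psi[\operatorname{Law}X]$. Identifying $x\in\mathbb R^d$ with the function $v^\top x$, the image of $\mathcal P_2(\mathbb R^d)$ is $\mathcal D=\mathbb R^d\oplus\mathcal C$. Quantile functions are nondecreasing, so $\mathcal D\cap(-\mathcal D)=\mathbb R^d$.

The set $\mathcal D$ is a cone, in general not convex. It is closed. Indeed, if $\Psi[\mu_n]\to Z$, the second moments of $\mu_n$ are bounded. A subsequence then converges weakly to some $\mu\in\mathcal P_2(\mathbb R^d)$, and its quantile functions converge almost everywhere, so $Z=\Psi[\mu]$.

We use the notation

$$
\alpha_x(v)=(v^\top x)_+,\qquad[f,g]=2\int fg\,d\sigma,\qquad h_Z(v,t)=\int_{1-t}^1Z(v,s)\,ds .
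$$

The symmetry of $Z\in\mathcal H$ and the layer-cake formula give

$$
\langle Z,\Psi[\mu]\rangle=2\iint Z\,\Psi[\mu]_+\,ds\,d\sigma=2\int\!\!\int_0^\infty h_Z\big(v,\mu\{y:v^\top y>r\}\big)\,dr\,d\sigma(v).\tag{3}
$$

This quantity does not change when $\mu$ is translated.

For $0<t<1$, put $e_t(s)=\mathbf 1\{s>1-t\}-t$. The centered distribution $t\delta_{(1-t)x}+(1-t)\delta_{-tx}$ has image

$$
q(t,x)(v,s)=\alpha_x(v)e_t(s)+\alpha_x(-v)e_{1-t}(s).\tag{4}
$$

It satisfies

$$
\|q(t,x)\|^2=t(1-t)|x|_\sigma^2,\qquad\langle Z,q(t,x)\rangle=[\alpha_x,h_Z(\cdot,t)].\tag{5}
$$

**Lemma 1.** *(a) The closed span of the $q(t,x)$ contains every $Z\in\mathcal H$ that is even in $v$. (b) The images of centered distributions with at most three atoms span a dense subspace of $\mathcal H$.*

*Proof.* (a) An element of $\mathcal H$ is even in $v$ exactly when it is antisymmetric about $s=\frac12$. We have $q(t,x)+q(t,-x)=|v^\top x|(e_t+e_{1-t})$. The functions $e_t+e_{1-t}$ span a dense subspace of the antisymmetric functions, so (F1) gives the claim.

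(b) Let $Z\in\mathcal H$ be orthogonal to all these images. Apply (3) to $t\delta_x+u\delta_y+(1-t-u)\delta_0$ and subtract the two corresponding two-point identities. This gives

$$
\int g\,\min(\alpha_x,\alpha_y)\,d\sigma=0,\qquad g=h_Z(\cdot,t+u)-h_Z(\cdot,t)-h_Z(\cdot,u).
$$

Replace $y$ by $ny$, let $n\to\infty$, and add the results for $x$ and $-x$. We obtain $\int|v^\top x|\,g\,\mathbf 1\{v^\top y>0\}\,d\sigma=0$ for all $x$.

By (F1), the measure $g\mathbf 1\{v^\top y>0\}\sigma$ has zero even part. It is carried by an open hemisphere, so it vanishes. Since $y$ is arbitrary, $g=0$ almost everywhere. Thus, for almost every $v$, the continuous function $h_Z(v,\cdot)$ is additive on rationals and vanishes at $1$. Hence $Z=0$. ∎

By polarization, a distance-preserving map between subsets of Hilbert spaces extends to an affine distance-preserving map between their closed affine hulls. By Lemma 1(b), this hull is $\mathbb R^d\oplus\mathcal H$ for both $\mathcal P_2(\mathbb R^d)$ and $\mathcal P(\mathbb B^d)$. We also note that $\sigma(x^\perp)=0$ for Lebesgue-almost every $x$, by Fubini's theorem.

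### A.2 Proofs of Remark 1 and Proposition 1

**Remark 1.** The two distributions are centered and their images have equal norms. Also $h_{\Psi[\nu]}(v,t)=h_{\Psi[\mu]}(-v,t)$. By (5),

$$
\langle\Psi[\mu]-\Psi[\nu],q(t,x)\rangle=2x^\top\!\int v\,h_{\Psi[\mu]}(v,t)\,d\sigma(v).
$$

The vector integral is fixed by every symmetry of the simplex, so it is zero. Equation (1) now gives the claim. ∎

**Proposition 1.** The map extends to a linear norm-preserving operator that fixes $\mathbb R^d$. Its restriction $U:\mathcal H\to\mathcal H$ satisfies $U\mathcal C\subset\mathcal C$ and fixes every $q(t,x)$.

Fix $x$ with $\sigma(x^\perp)=0$. An element of $\mathcal H$ is determined by its values on the hemisphere $\{v^\top x>0\}$, and we describe elements by those values. There is an orthogonal decomposition

$$
\mathcal H=\mathcal H_+\oplus\mathcal H_-\oplus\mathcal H_0 .
$$

Elements of $\mathcal H_+$ vanish for $s<\frac12$, elements of $\mathcal H_-$ vanish for $s>\frac12$, and elements of $\mathcal H_0$ have the form $c(v)e_{1/2}(s)$. The maps

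$$
Y^+(v,s)=Y(v,2s-1)\mathbf 1\{s>\tfrac12\},\qquad Y^-(v,s)=Y(v,2s)\mathbf 1\{s<\tfrac12\}
$$

are isomorphisms of $\mathcal H$ onto $\mathcal H_+$ and $\mathcal H_-$.

Let $Y=\Psi[\xi]$ with $\xi$ bounded and centered, and put

$$
\mu_\varepsilon=\tfrac12\delta_{-x/2}+\tfrac12\operatorname{Law}(x/2+\varepsilon\xi),\qquad q=q(\tfrac12,x).
$$

The quotient $(\Psi[\mu_\varepsilon]-q)/\varepsilon$ is uniformly bounded. For each $v$ in the hemisphere, it equals $Y^+(v,\cdot)$ once $\varepsilon>0$ is small. It therefore converges to $Y^+$ in norm, and

$$
UY^+=\lim_{\varepsilon\downarrow0}\,(U\Psi[\mu_\varepsilon]-q)/\varepsilon .
$$

Since $U\Psi[\mu_\varepsilon]\in\mathcal C$ and $q(v,\cdot)$ is constant on $(0,\frac12)$, the function $UY^+(v,\cdot)$ is nondecreasing on $(0,\frac12)$ for almost every $v$.

The element $q^-$ is $v^\top x$ times a step function of mean zero. It is thus a combination of the $q(t,x)$ and is fixed by $U$. Consequently $\langle UY^+,q^-\rangle=\langle Y^+,q^-\rangle=0$. On $(0,\frac12)$, the function $q^-(v,\cdot)$ is nondecreasing, nonzero and of mean zero. By (F2), $UY^+(v,\cdot)$ must be constant there, which means $UY^+\perp\mathcal H_-$. Lemma 1(b) now gives $U\mathcal H_+\perp\mathcal H_-$. Splitting the other atom gives $U\mathcal H_-\perp\mathcal H_+$.

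Let $Z\in\mathcal H_+$ and put $\check Z(v,s)=Z(-v,s)=-Z(v,1-s)$, so that $\check Z\in\mathcal H_-$. By Lemma 1(a), $U$ fixes $Z+\check Z$. Hence

$$
\langle UZ,Z\rangle=\langle U(Z+\check Z),Z\rangle=\langle Z+\check Z,Z\rangle=\|Z\|^2,
$$

and $UZ=Z$. The same argument applies to $\mathcal H_-$. Elements of $\mathcal H_0$ are even in $v$, so they are fixed by Lemma 1(a). ∎

### A.3 Proof of Theorem 1

Maps of the form (2) are isometries by (1) and Section 3.1. Conversely, let $T$ be an isometry, and extend it to an affine isometry $Z\mapsto UZ+Z_0$.

For $Z\in\mathcal D$ we have $UZ+Z_0/n\in\mathcal D'$ for all $n$, so $U\mathcal D\subset\mathcal D'$. Applying this to $T^{-1}$ gives equality. It follows that $\mathcal D'+Z_0=\mathcal D'$, so $\pm Z_0\in\mathcal D'$ and $Z_0=b\in\mathbb R^{d'}$. Moreover, $U$ maps $\mathcal D\cap(-\mathcal D)=\mathbb R^d$ onto $\mathbb R^{d'}$. This gives $d=d'$ and the matrix $B$.

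It remains to describe a unitary operator $U:\mathcal H\to\mathcal H'$ with $U\mathcal C=\mathcal C'$. Everything proved below for $U$ also holds for $U^{-1}$.

**Step 1: $U$ preserves the $\mathbb L_1$ and $\mathbb L_\infty$ norms on $\mathcal C$ up to constants.** Since $S$ spans $\mathbb R^d$, the norms $\|\Psi[X]\|_1$ and $\|\Psi[X]\|_\infty$ are comparable to $\mathbb E|X|$ and $\operatorname{ess\,sup}|X|$.

Call $G\in\mathcal C$ *full* if $\langle G,Y\rangle>0$ for every nonzero $Y\in\mathcal C$. This property is preserved by $U$. By (F2), $q(\frac12,z)$ is full whenever $\sigma(z^\perp)=0$. If $G$ is full, then $y\mapsto\int|v^\top y|\,\|G(v,\cdot)\|_1\,d\sigma$ is a norm, since otherwise $G$ would be orthogonal to a nonzero $q(\frac12,y)$. So (F2) gives

$$
\langle G,\Psi[X]\rangle\ge c_G\,\mathbb E|X-\mathbb EX|,\qquad c_G>0.\tag{6}
$$

This holds for square integrable $X$, and for integrable $X$ if $G$ is bounded.

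Choose a bounded full $G'\in\mathcal C'$. For $Y\in\mathcal C$,

$$
\|G'\|_\infty\|UY\|_1\ge\langle U^{-1}G',Y\rangle\ge c\|Y\|_1 .
$$

Together with the same bound for $U^{-1}$, this gives $\|UY\|_1\asymp\|Y\|_1$ on $\mathcal C$.

For $Z=\Psi[X]\in\mathcal C$, put $a_Z(v)=\lim_{s\uparrow1}Z(v,s)=\operatorname{ess\,sup}v^\top X\in[0,\infty]$. By (5) and monotone convergence,

$$
\lim_{t\downarrow0}\,t^{-1}\langle Z,q(t,y)\rangle=[a_Z,\alpha_y].\tag{7}
$$

If $y$ is in the support of $X$, then $a_Z\ge\alpha_y$, and the limit is at least $|y|_\sigma^2$. Since $\|q(t,y)\|_1\le Ct|y|$, we obtain

$$
\|Z\|_\infty\asymp\sup_{0\ne Y\in\mathcal C}\langle Z,Y\rangle/\|Y\|_1 .
$$

Hence $\|UZ\|_\infty\asymp\|Z\|_\infty$ on $\mathcal C$.

Let $\mathcal B$ be the linear span of the bounded elements of $\mathcal C$. Then $U\mathcal B=\mathcal B'$. The map $Z\mapsto a_Z$ and the identity (7) extend linearly to $\mathcal B$. From (4),

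$$
a_{q(t,x)}=(1-t)\alpha_x+t\alpha_{-x}.\tag{8}
$$

**Step 2: The limit of a vanishing atom.** Fix $x\ne0$ and write $Uq(t,x)=\Psi[X_t]$. By Step 1, $|X_t|\le C$ and $\mathbb E|X_t|\le Ct$. By tightness and Skorokhod's representation, there are $t_n\downarrow0$ and versions of $X_{t_n}$ such that $X_{t_n}/t_n\to X_*$ almost surely, with $X_*$ integrable.

Put $R_n=X_{t_n}/t_n-X_*$. The measures

$$
\eta_n(\cdot)=\mathbb E\big[\,|R_n|_{\sigma'}\,;\ R_n/|R_n|_{\sigma'}\in\cdot\,\big]
$$

on the unit sphere of $|\cdot|_{\sigma'}$ have bounded mass. After passing to a subsequence, they converge weakly to some $\eta$. Put $\zeta=\int\alpha_\omega\,d\eta(\omega)$, so that $\mathbb E(v^\top R_n)_+\to\zeta(v)$.

As in the lemma of Brezis and Lieb (1983), the difference $(v^\top X_{t_n}/t_n)_+-(v^\top R_n)_+$ is dominated by $|X_*|$. Therefore

$$
\mathbb E(v^\top X_{t_n}/t_n)_+\to\mathbb E(v^\top X_*)_++\zeta(v).
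$$

On the other hand, $\Psi[X_{t_n}/t_n](v,\cdot)_+$ converges to $\Psi[X_*](v,\cdot)_+$ in $\mathbb L_1(0,1-\varepsilon)$ for every $\varepsilon>0$, by bounded convergence. The excess mass $\zeta(v)$ thus accumulates at $s=1$. The first equality in (3), dominated convergence in $v$, and (7) yield

$$
[a_Z,\alpha_x]=\langle UZ,\Psi[X_*]\rangle+[a_{UZ},\zeta]'\qquad(Z\in\mathcal B).\tag{9}
$$

We claim that $X_*$ is constant. Choose $z$ with $\sigma(z^\perp)=0$, and for $0<u<\frac12$ put

$$
W_u=2q(\tfrac12,z)-q(u,z)-q(1-u,z).
$$

A direct computation gives $h_{W_u}(v,r)=|v^\top z|\,(\min(r,1-r)-u)_+$. Hence $a_{W_u}=0$, and by (3), $W_u$ has nonnegative inner product with every element of $\mathcal C$. So $UW_u$ has nonnegative inner product with every element of $\mathcal C'$.

For $Z=W_u$, both terms on the right of (9) are therefore nonnegative. For the first, approximate $X_*$ in $\mathbb L_1$ by bounded vectors. For the second, use (7). Their sum is zero, so $\langle UW_u,\Psi[X_*]\rangle=0$.

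As $u\downarrow0$, the functions $Uq(u,z)$ and $Uq(1-u,z)$ stay uniformly bounded and tend to zero in norm. Since $\Psi[X_*]$ is integrable, we get $\langle Uq(\frac12,z),\Psi[X_*]\rangle=0$. By (6), $X_*$ is constant. Thus (9) becomes

$$
[a_Z,\alpha_x]=[a_{UZ},\zeta]'\qquad(Z\in\mathcal B).\tag{10}
$$

**Step 3: Extreme rays.** Let $\mathcal Z\subset\mathbb L_2(\sigma)$ be the convex cone of functions $\int\alpha_\omega\,d\eta(\omega)$, where $\eta$ is a finite measure on $\{|\omega|_\sigma=1\}$. Its base $\{\zeta\in\mathcal Z:\int\zeta\,d\sigma=1\}$ is compact. For every $\zeta\in\mathcal Z$, the function $\zeta(v)-\zeta(-v)$ is linear. In particular, $\alpha_\omega$ determines $\omega$.

For each $\zeta\in\mathcal Z$ there is a unique $\Gamma\zeta\in\mathcal Z'$ with

$$
[a_Z,\zeta]=[a_{UZ},\Gamma\zeta]'\qquad(Z\in\mathcal B).\tag{11}
$$

Uniqueness holds because, by (8), the functions $a_{UZ}$ include every $\alpha_y$. Existence for finitely supported $\eta$ follows from (10). It passes to limits by compactness of the base, because a choice of $Z$ with $a_{UZ}\equiv1$ bounds $\int\Gamma\zeta\,d\sigma'$. The map $\Gamma$ is additive and positively homogeneous, and $U^{-1}$ provides its inverse. It therefore maps extreme rays onto extreme rays.

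If $\int\alpha_\omega\,d\eta$ spans an extreme ray, every restriction of $\eta$ gives a multiple of it. So $\alpha_\omega$ lies on that ray for every $\omega$ in the support of $\eta$, and $\eta$ is a point mass. Define

$$
\mathcal E=\{x:\ |x|_\sigma=1,\ \alpha_x\text{ spans an extreme ray of }\mathcal Z\}.
$$

By the Krein–Milman theorem, nonnegative combinations of the $\alpha_x$ with $x\in\mathcal E$ are dense in $\mathcal Z$. Taking odd parts shows that $\mathcal E$ spans $\mathbb R^d$. Reflection in $v$ preserves $\mathcal Z$, so $\mathcal E=-\mathcal E$.

We obtain a bijection $x\mapsto\hat x$ from $\mathcal E$ onto $\mathcal E'$ and numbers $\rho(x)>0$ with

$$
\Gamma\alpha_x=\rho(x)\,\alpha_{\hat x}.
$$

The corresponding numbers for $U^{-1}$ are $\rho'(\hat x)=1/\rho(x)$. For $x\in\mathcal E$, the measure $\eta$ in Step 2 is $\rho(x)\delta_{\hat x}$.

**Step 4: Inner products of extreme rays.** Put $p(x,z)=[\alpha_x,\alpha_z]$. Fix $x\in\mathcal E$ and keep the notation of Step 2. The vectors $Y_n=t_nR_n=X_{t_n}-t_nX_*$ are uniformly bounded. Since $\mathbb E|X_t|_{\sigma'}^2=t(1-t)$,

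$$
\mathbb E\big[|R_n|_{\sigma'}|Y_n|_{\sigma'}\big]=t_n^{-1}\mathbb E|Y_n|_{\sigma'}^2\to1 .
$$

Fix a small $\varepsilon>0$. For all large $n$, with positive probability, $|Y_n|_{\sigma'}\ge1/\rho(x)-\varepsilon$ and $Y_n/|Y_n|_{\sigma'}$ is within $\varepsilon$ of $\hat x$. Otherwise, because $\eta_n\to\rho(x)\delta_{\hat x}$, the limit above would be at most $1-\varepsilon\rho(x)$. Consequently

$$
\liminf_n\,a_{Uq(t_n,x)}\ge\alpha_{\hat x}/\rho(x).
$$

For $z\in\mathcal E$, equations (8) and (11) and Fatou's lemma give

$$
p(x,z)=\lim_n\rho(z)\,[a_{Uq(t_n,x)},\alpha_{\hat z}]'\ge\frac{\rho(z)}{\rho(x)}\,p'(\hat x,\hat z).
$$

The same statement for $U^{-1}$ is the reverse inequality, so equality holds. Exchanging $x$ and $z$, we conclude that for all $x,z\in\mathcal E$,

$$
p'(\hat x,\hat z)=p(x,z),\qquad\text{and}\qquad\rho(x)=\rho(z)\ \text{ whenever }p(x,z)>0.\tag{12}
$$

**Step 5: Images of two-point distributions.** Fix $x\in\mathcal E$ and $t\in(0,1)$. Put $y=\hat x$, $y^*=\widehat{-x}$, $a=a_{Uq(t,x)}$, and

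$$
\kappa=\frac{1-t}{\rho(x)}\,\alpha_y+\frac{t}{\rho(-x)}\,\alpha_{y^*}.
$$

By (8), (11) and (12), the function $g=a-\kappa$ is orthogonal to every $\alpha_{\hat z}$, and hence to $\mathcal Z'$. By (F1), $g$ is odd. It is also orthogonal to $\kappa(v)$ and to $\kappa(-v)$, both of which lie in $\mathcal Z'$. Applying (F3) in each direction gives

$$
\begin{aligned}
t(1-t)=\|Uq(t,x)\|^2&\le\int a(v)a(-v)\,d\sigma'=\int\kappa(v)\kappa(-v)\,d\sigma'-\int g^2\,d\sigma'\\
&=t(1-t)\,\frac{p'(-y,y^*)}{\rho(x)\rho(-x)}-\int g^2\,d\sigma'.
\end{aligned}\tag{13}
$$

With the Cauchy–Schwarz inequality, this shows

$$
\rho(x)\rho(-x)\le p'(-y,y^*)\le1 .
$$

In particular $p'(-y,y^*)>0$, so (12) for $U^{-1}$ gives $\rho'(-y)=\rho'(y^*)=1/\rho(-x)$. The last display, applied to $U^{-1}$, gives $\rho'(y)\rho'(-y)\le1$. This says $\rho(x)\rho(-x)\ge1$.

All these inequalities are therefore equalities. We obtain $\rho(-x)=1/\rho(x)$, $\widehat{-x}=-\hat x$ and $g=0$, and equality holds in (F3) for almost every direction. That is,

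$$
Uq(t,x)\text{ is the image of the centered distribution on }\Big\{\tfrac{1-t}{\rho(x)}\,\hat x,\ -t\rho(x)\,\hat x\Big\}.\tag{14}
$$

**Step 6: The matrix $A$.** For all $x,z$,

$$
\begin{aligned}
p(x,z)-p(x,-z)&=\int(v^\top x)(v^\top z)\,d\sigma,\\
p(x,z)+p(x,-z)&=\int|v^\top x||v^\top z|\,d\sigma.
\end{aligned}\tag{15}
$$

By (12) and $\widehat{-z}=-\hat z$, the map $x\mapsto\hat x$ preserves the inner product in the first line. Since $\mathcal E$ spans $\mathbb R^d$, there is an invertible matrix $A$ with $\hat x=Ax$ on $\mathcal E$.

For arbitrary $x$, approximate $\alpha_x$ in $\mathbb L_2(\sigma)$ by sums $\sum_jc_j\alpha_{x_j}$ with $c_j\ge0$ and $x_j\in\mathcal E$. Taking odd parts gives $\sum_jc_jx_j\to x$. Pointwise on the sphere,

$$
\alpha_{A\sum_jc_jx_j}\le\sum_jc_j\alpha_{Ax_j}.
$$

Approximating $\alpha_z$ in the same way and using (12), we get $p'(Ax,Az)\le p(x,z)$. The reverse inequality follows from $U^{-1}$. By the second line of (15),

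$$
\int|(A^\top v)^\top x|\,|(A^\top v)^\top z|\,d\sigma'=\int|v^\top x||v^\top z|\,d\sigma\qquad(x,z\in\mathbb R^d).
$$

By (F1), $\sigma$ is the image of $|A^\top v|^2\sigma'(dv)$ under $v\mapsto A^\top v/|A^\top v|$. Thus $A$ is admissible. Composing $U$ with the push-forward by $A^{-1}$, we may assume that $\sigma'=\sigma$ and that (14) holds with $\hat x=x$.

**Step 7: The skews.** For $v\in S$, set $\varrho(v)=\rho(x)$, where $x\in\mathcal E$ is any vector with $v^\top x>0$. Such a vector exists because $\mathcal E$ is symmetric and spans $\mathbb R^d$. Two choices $x,z$ have $p(x,z)>0$, since $v$ is in the support of $\sigma$. So $\varrho$ is well defined by (12). It is locally constant and satisfies $\varrho(-v)=1/\varrho(v)$. Equation (14) now reads

$$
(Uq(t,x))(v,\cdot)=K_{\varrho(v)}\big(q(t,x)(v,\cdot)\big)\qquad(x\in\mathcal E).\tag{16}
$$

Fix $c\ne1$ and let $S_c=\{\varrho=c\}$. This set is open in $S$ and disjoint from $-S_c$. For $x\in\mathcal E$, the function $\alpha_x\mathbf 1_{S_c}$ equals either $\alpha_x$ or $0$. Multiplication by $\mathbf 1_{S_c}$ therefore preserves $\mathcal Z$.

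Taking odd parts, $f(\mathbf 1_{S_c}-\mathbf 1_{-S_c})$ is a linear function on $S$ whenever $f(v)=|v^\top z|$. By (F1), the same holds for every even $f\in\mathbb L_2(\sigma)$. Hence $\mathbb L_2(S_c,\sigma)$ has finite dimension, and $S_c$ is a finite set of isolated points of $S$. For $v_0\in S_c$, take $f=\mathbf 1_{\{v_0,-v_0\}}$. This produces a linear function that is nonzero at $v_0$ and vanishes on $S\setminus\{v_0,-v_0\}$. So $v_0$ is free.

Thus $\varrho=1$ outside the free directions, and applying $K_{\varrho(v)}$ in each direction defines a composition of skews $\mathcal K$. By (16), $\mathcal K^{-1}U$ fixes $q(t,x)$ for $x\in\mathcal E$. By (4), $q(t,x)$ depends linearly and continuously on $\alpha_x$. The density statement in Step 3 then shows that $\mathcal K^{-1}U$ fixes every $q(t,x)$. Proposition 1 gives $U=\mathcal K$, which proves (2). ∎

### A.4 Proof of Theorem 2

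Sufficiency is immediate. Let $T$ be an isometry, and let $e$ maximize $|x|_\sigma$ on $\mathbb B^d$. Every $\nu\in\mathcal P(\mathbb B^d)$ has $\mathrm{SW}_\sigma(\delta_0,\nu)\le|e|_\sigma$, whereas

$$
\max_\pm\mathrm{SW}_\sigma^2(\mu,\delta_{\pm e})\ge|e|_\sigma^2+\mathrm{SW}_\sigma^2(\mu,\delta_0).
$$

So $\delta_0$ is the unique minimizer of $\sup_\nu\mathrm{SW}_\sigma(\cdot,\nu)$, and $T\delta_0=\delta_0$. Hence $T$ extends to a unitary operator $U:\mathbb R^d\oplus\mathcal H\to\mathbb R^{d'}\oplus\mathcal H'$.

Write $\mathcal D(\Omega)=\Psi[\mathcal P(\Omega)]$. Since $\mathcal D(\mathbb B^d)\cap(-\mathcal D(\mathbb B^d))=\mathbb B^d$, the operator $U$ maps $\mathbb B^d$ linearly onto $\mathbb B^{d'}$. Thus $d=d'$, and the restriction of $U$ to $\mathbb R^d$ is an orthogonal matrix $A$. Apply $A^{-1}$ to the target space and to $\sigma'$, so that we may assume $A=I$.

Then $|\cdot|_\sigma=|\cdot|_{\sigma'}$ and $U\mathcal H=\mathcal H'$. By linearity, $U\mathcal D(\Omega)=\mathcal D'(\Omega)$ for every closed ball $\Omega$. Taking the union over all balls and then the closure gives $U\mathcal C=\mathcal C'$.

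Fix $t$, $x$ and $v\in S'$. The $v$-projection of $Uq(t,x)$ is centered. It is supported in $P_v(\Omega)$ for every ball $\Omega$ that contains $(1-t)x$ and $-tx$. Large balls approximate half-spaces, so this projection lies between $-tv^\top x$ and $(1-t)v^\top x$. By (F3),

$$
\|Uq(t,x)\|^2\le t(1-t)|x|_{\sigma'}^2=\|q(t,x)\|^2 .
$$

Equality holds because $U$ is unitary. The equality case of (F3) gives $Uq(t,x)=q'(t,x)$.

Finally, $4\langle q(\frac12,x),q(\frac12,z)\rangle=\int|v^\top x||v^\top z|\,d\sigma$, so (F1) gives $\sigma=\sigma'$. Proposition 1 shows that $U$ is the identity. ∎

### A.5 Proof of Theorem 3

An isometry that carries $P_0$ to $P_0'$ carries the Jánossy measures of $\Phi$ to those of $\Phi'$. This proves sufficiency.

Conversely, suppose $T\sharp\Phi\overset d=\Phi'$. The probabilities of the empty configuration show that the normalizing constants agree. Configurations with one atom give $T\sharp P_0=P_0'$. Configurations with two atoms have weight $1-L_\sigma^2$, so

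$$
(T\times T)\sharp\big(L_\sigma^2\,P_0^{\otimes2}\big)=L_{\sigma'}^2\,(P_0')^{\otimes2}.\tag{17}
$$

The kernel $L_\sigma^2=L_{2\sigma}$ is positive definite. Write it as $\langle k(\mu),k(\nu)\rangle$, with $k$ a continuous map into the unit sphere of a Hilbert space.

Partition $\Theta'$ into countably many Borel cells of diameter at most $1/n$, and discard the null cells. On the preimage under $T$ of each cell, let $k_n$ be the $P_0$-average of $k$. By (17), $\langle k_n(\mu),k_n(\nu)\rangle$ is the average of $L_{\sigma'}^2$ over the product of the cells that contain $T\mu$ and $T\nu$. It therefore differs from $L_{\sigma'}^2(T\mu,T\nu)$ by $O(1/n)$, uniformly. In particular,

$$
\int\|k-k_n\|^2\,dP_0=\int(1-\|k_n\|^2)\,dP_0\to0 .
$$

Passing to the limit gives $\mathrm{SW}_\sigma(\mu,\nu)=\mathrm{SW}_{\sigma'}(T\mu,T\nu)$ for $P_0^{\otimes2}$-almost every pair.

Let $\mathcal G\subset\Theta\times\Theta'$ be the support of $(\mathrm{id},T)\sharp P_0$. By continuity, $\mathrm{SW}_\sigma(\mu,\nu)=\mathrm{SW}_{\sigma'}(\mu',\nu')$ for all $(\mu,\mu')$ and $(\nu,\nu')$ in $\mathcal G$. So $\mathcal G$ is the graph of an isometry between its two projections. These projections are closed, because $\mathcal G$ is closed and both spaces are complete. They have full measure, so they equal $\Theta$ and $\Theta'$. The map $T$ agrees with this isometry almost everywhere. The two listed cases follow from Theorems 1 and 2. ∎

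### A.6 Proof of Corollary 1

Suppose the claim fails for some $\varepsilon$ along a sequence $\delta\to0$. The space $\mathcal P(\mathbb B^d)$ is compact, so a subsequence of the finite sets $\{(\nu_i,\nu_i'):i\le Q\}$ converges in Hausdorff distance to a compact set $\mathcal G$.

Both projections of $\mathcal G$ are onto, and any two of its points have the same distance in the first coordinate as in the second. By Theorem 2, $\mathcal G$ is the graph of $\mu\mapsto A\sharp\mu$ for an orthogonal $A$ that preserves $\sigma$. Hausdorff convergence gives $\max_i\mathrm{SW}_\sigma(\nu_i',A\sharp\nu_i)\to0$, a contradiction. ∎

### A.7 Proof of Corollary 2

Almost surely, every set of at most $d$ of the directions is linearly independent. This proves the first part, after passing to their span as in Section 2.

Let $V\ge d+1$. Then no direction is free, and by Theorems 1 and 2 it remains to show that an admissible $A$ equals $\pm I$. The atoms of $\sigma$ have equal weights, so Definition 1 forces $A^\top$ to permute the vectors $\pm v_l$. With $M=\sum_lv_lv_l^\top$, it follows that $A^\top MA=M$. Hence the permutation preserves the numbers $r_l=v_l^\top M^{-1}v_l$.

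These numbers are almost surely distinct. Indeed, $(r_1-r_2)\det M$ is a polynomial on the connected manifold $(\mathbb S^{d-1})^V$, and it is not identically zero. To see this, let $v_1$ be the first coordinate vector and let the other directions run through the remaining coordinate vectors, with $v_2=v_3$. Then $r_1=1$ and $r_2\le\frac12$.

Thus $A^\top v_l=\pm v_l$ for every $l$. If both signs occurred, the two eigenspaces would have dimensions $k$ and $d-k$ with $0<k<d$. Together they could contain at most $d$ of the directions, which contradicts $V\ge d+1$. Therefore $A=\pm I$. ∎
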